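\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\PoF}{\mathrm{PoF}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Optimal Weights for Fair Resource Allocation \\ among Groups That Differ Only in Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how to divide a fixed resource among $K$ groups with random demands when only the mean demands are known. Mettanant and Fakcharoenphol showed that weighting each group by its mean is nearly fair and efficient if the demands have sharp lower tails. We ask whether the mean is the right weight without a tail bound, assuming only that the groups differ in nothing but size. Among all weight functions, the \emph{square root} of the mean has the best worst-case fairness, and the \emph{square} of the mean has asymptotically the best worst-case utilization. The square loses a factor $(1+o(1))(4K/27)^{1/3}$, whereas the mean loses exactly $(1+\sqrt K)/2$. The powers in between give the optimal trade-off, including its leading constant. We also show that the best rule that uses the means in an arbitrary way loses a factor $(1+o(1))\ln K/\ln\ln K$, and we determine the worst-case Price of Fairness.
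\end{abstract}

\section{Introduction}

Doctors, generators and other scarce resources often have to be assigned to communities before anyone knows who will need them. Elzayn {\em et al.}~\cite{Elzayn} modeled this with $K$ groups, each having a random number of candidates, and called an allocation fair if a candidate's chance of being served is about the same in every group. They gave algorithms that compute the best such allocation and that learn it for Poisson and other parametric demands.

Donahue and Kleinberg~\cite{DK} asked how much utilization fairness costs when the distributions are known. They bounded the Price of Fairness (PoF) of $\alpha$-fair fractional allocations by $1/\alpha$, and showed that for $\alpha=0$ it is unbounded already with two groups. If the demands are rescaled copies of one distribution, it equals $1$.

Mettanant and Fakcharoenphol~\cite{MF} then analyzed the \emph{mean-weighted allocation}, in which each group's share is proportional to its mean demand $\mu_i$. This rule needs no other information, and they proved that it is nearly fair and nearly optimal whenever every demand has a sharp lower tail. For binomial and Poisson demands, their condition holds once all groups are large.

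This paper asks what the weight of a group should be when there is no such guarantee. Given $R$ units of resource and any positive function $w$, the \emph{$w$-weighted allocation} gives group $i$ the amount
\[
R\cdot\frac{w(\mu_i)}{\sum_j w(\mu_j)}.
\]
We assume only that the groups differ in nothing but size, meaning that a smaller group looks like a random part of a larger one. The needs of individuals may be rare, heavy-tailed and correlated. This covers Poisson demands with arbitrary means, binomial demands with a common success probability, and the rescaled families of~\cite{DK}.

Since individuals are statistically alike, one might expect the per-capita rule $w(\mu)=\mu$ to be the best. It is optimal for neither objective. With $\rho$ denoting the ratio of the largest mean to the smallest, we obtain the following worst-case values.
\begin{center}
\renewcommand{\arraystretch}{1.25}
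\begin{tabular}{lll}
\hline
weight & gap in the chance of being served & factor lost in utilization\\
\hline
$\sqrt\mu$ & $1-\rho^{-1/2}$ \quad (optimal) & $(1+o(1))(4K^2/27)^{1/3}$\\
$\mu$ & $1-\rho^{-1}$ & $(1+\sqrt K)/2$\\
$\mu^2$ & $1-\rho^{-2}$ & $(1+o(1))(4K/27)^{1/3}$ \quad (optimal)\\
\hline
\end{tabular}
\end{center}
Optimality is over all functions $w$, and in the last column it is up to a factor $1+o(1)$ as $K\to\infty$. In the same sense, for each $\gamma\in[1/2,2]$, no weight function that is as fair as $\mu^\gamma$ has better utilization (Theorem~\ref{thm:main}). Thus the mean is one point on an optimal trade-off curve whose ends are its square root and its square. The $K^{1/3}$ barrier comes from weighting each group separately. If the means may be used jointly, the optimal loss is $(1+o(1))\ln K/\ln\ln K$, and their order alone suffices to attain it (Theorem~\ref{thm:rank}).

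Power weights have been studied for agents with known \emph{linear} utilities by Bogomolnaia, Moulin and Sandomirskiy~\cite{BMS} and by Gkatzelis, Psomas and Tan~\cite{GPT}. Both papers analyze the welfare of the proportional rule, and the constant $(1+\sqrt K)/2$ comes from that linear problem; our contribution for this weight is that no demand in our class is worse than the linear case. The square also appears in~\cite{GPT}, for a different reason: it is the largest power that gives two agents their fair share. With linear utilities, welfare keeps improving as the power grows. Here the utilities are concave and unknown, and powers above $2$ become worse even if fairness is ignored. Our fairest weight has the same form as Penrose's square-root rule for voting~\cite{Penrose}, but it does not come from a variance computation.

Section~\ref{sect:def} gives the definitions and the earlier results. Section~\ref{sect:examples} presents the two examples that determine the answer. Section~\ref{sect:general} states our assumption and analyzes fairness, utilization and PoF. Section~\ref{sect:rank} treats rules that are not weighted allocations, and Section~\ref{sect:specific} applies the results to common distributions.

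\section{Problem definitions and review of earlier results}
\label{sect:def}

We use the fractional model of~\cite{DK,MF}. An \emph{instance} consists of an amount $R>0$ and the distributions of $K\geq2$ nonnegative demands $C_1,\dots,C_K$ with finite means
\[
\mu_1\geq\mu_2\geq\dots\geq\mu_K>0.
\]
We write $Z=\sum_i\mu_i$ and $\rho=\mu_1/\mu_K$. An \emph{allocation} is a nonnegative vector $\vv$ with $\sum_iv_i=R$. Let
\[
u_i(v)=\E[\min(C_i,v)],\qquad q_i(v)=\frac{u_i(v)}{\mu_i}.
\]
The function $u_i$ is continuous, concave and nondecreasing, with $u_i(0)=0$. The \emph{availability} $q_i(v)\in[0,1]$ is the chance that a candidate in group $i$ is served. The \emph{utilization} and the \emph{fairness} of $\vv$ are
\[
U(\vv)=\sum_iu_i(v_i),\qquad Q(\vv)=\max_{i,j}|q_i(v_i)-q_j(v_j)|.
\]
Both depend only on the marginal distributions, so we may couple the demands as we like.

Let $\OPT$ be the maximum utilization. The \emph{loss} of $\vv$ is $\OPT/U(\vv)$. The allocation is \emph{$\alpha$-fair} if $Q(\vv)\leq\alpha$, and $\PoF(\alpha)$ is the smallest loss of an $\alpha$-fair allocation. In these terms, the known guarantee for the mean is the following.

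\begin{theorem}[Mettanant and Fakcharoenphol~\cite{MF}]
Suppose that $\Pr[C_i\leq(1-\epsilon)\mu_i]\leq\delta$ for all $i$, where $\epsilon,\delta>0$ and $\epsilon+\delta<1$. Then the mean-weighted allocation is $(\epsilon+\delta-\epsilon\delta)$-fair and has loss at most $1/(1-\epsilon-\delta)$.
\end{theorem}

We use one earlier result in our proofs, in Section~\ref{sect:pof}.

\begin{lemma}[Lemma 1 from~\cite{DK}]
\label{lemma:leftover}
If a nonnegative vector is $\alpha$-fair and uses less than $R$ units, then some $\alpha$-fair allocation uses all $R$ units and has at least the same utilization.
\end{lemma}

A \emph{weight function} is any $w:(0,\infty)\to(0,\infty)$. It need not be monotone or continuous, and it may depend on $K$, but not on the rest of the instance. We write $w_\gamma(x)=x^\gamma$. For $\gamma>0$ let
\[
c_\gamma=\frac{\gamma^{\gamma/(\gamma+1)}}{\gamma+1},
\]
so that $c_1=1/2$ and $c_{1/2}=c_2=(4/27)^{1/3}$. Differentiation shows that for $f,g>0$,
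\begin{equation}
\label{eq:amgm}
\min_{t>0}\Bigl(ft^\gamma+\frac gt\Bigr)=\frac{(fg^\gamma)^{1/(\gamma+1)}}{c_\gamma},
\qquad
\max_{0\leq\zeta\leq1}\zeta^\gamma(1-\zeta)=c_\gamma^{\gamma+1},
\end{equation}
where the minimum is attained at $t^{\gamma+1}=g/(\gamma f)$. Asymptotic notation refers to $K\to\infty$ with $\gamma$ fixed, and is uniform over instances.

\section{Illustrative examples}
\label{sect:examples}

Consider first \emph{constant demand}, where $C_i=\mu_i$. Here $q_i(v)=\min(1,v/\mu_i)$, and the mean-weighted allocation is both $0$-fair and optimal.

At the other extreme is \emph{rare demand}. For some $d\geq\mu_1$, group $i$ needs $d$ units with probability $\mu_i/d$ and nothing otherwise. One may think of an emergency that takes the same equipment wherever it occurs, and is proportionally more likely in a larger town. For $v\leq d$,
\[
q_i(v)=\frac vd,\qquad u_i(v)=\frac{\mu_iv}{d}.
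\]
When $R\leq d$, fairness calls for an equal split, while utilization is maximized by giving everything to the largest group.

The means do not tell these two situations apart. Suppose that $\mu_1=4$ and $\mu_2=1$. A $4:1$ split can give availabilities $1$ and $1/4$ under rare demand, and an equal split can give $1/4$ and $1$ under constant demand. A $2:1$ split keeps the gap within $1/2$ in both cases. This is where the square root comes from.

For utilization, take one group of mean $A$ and about $K$ groups of mean $1$, and let $R=Z$. If $A=K^{1/3}$ and demand is rare with $d=R$, a loss of $O(K^{1/3})$ with a small constant requires the large group to get a share of order at least $K^{-1/3}$. Its relative weight must then be at least of order $K^{2/3}=A^2$. If $A=K^{2/3}$ and demand is constant, it is the small groups that together need such a share, so the relative weight must be at most of order $K^{4/3}=A^2$. This is where the square comes from. Most of our work goes into showing that other demands and other lists of sizes are asymptotically no worse.

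Some relation between the groups is needed for any of this. Let all means be $1$ and let $R=K$. Any allocation gives some group at most one unit. Suppose that this group needs $K$ units with probability $1/K$, and that every other group needs $D$ units with probability $1/D$. Then $\OPT\geq1$ and $U\leq1/K+K/D$. Letting $D\to\infty$, we see that for unrelated groups the means cannot guarantee a loss below $K$, which the equal split already achieves by concavity.

\section{General assumption and analysis}
\label{sect:general}

We call an instance \emph{nested} if for every $i<j$ the demands $C_i$ and $C_j$ can be coupled so that
\begin{equation}
\label{eq:nested}
C_j\leq C_i\qquad\text{and}\qquad \E[C_j\mid C_i]=\frac{\mu_j}{\mu_i}\,C_i .
\end{equation}
This is what we mean by groups that differ only in size. The main example is $C_i=X_1+\dots+X_{n_i}$, where $n_i$ is the population of group $i$ and the individual needs $X_1,\dots,X_{n_1}\geq0$ are i.i.d., or just exchangeable. By symmetry, each summand of $C_i$ has conditional mean $C_i/n_i$, which gives~\eqref{eq:nested}.

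Our lower bounds use \emph{two-point instances}, where $C_i=d_i$ with probability $p_i$ and $C_i=0$ otherwise, and both $(d_i)$ and $(p_i)$ are nonincreasing. They are nested: given $C_i=d_i$, let $C_j=d_j$ with probability $p_j/p_i$, and let $C_j=0$ in all other cases. Constant and rare demands are of this form.

Let $L_K(w)$ be the supremum of the loss of the $w$-weighted allocation over all nested instances with $K$ groups. Let $Q_K(w,\rho)$ be the supremum of its fairness value over those with $\mu_1/\mu_K=\rho$.

In place of a tail inequality, we use a comparison between groups. The second half of its proof is the usual Jensen argument for the benefit of pooling.

\begin{lemma}
\label{lemma:compare}
In a nested instance, take any groups $i,j$ and amounts $v\geq0$, $v'>0$. With $a=\mu_i/\mu_j$ and $b=v/v'$,
\[
u_i(v)\geq\min(a,\,b,\,ab)\,u_j(v').
\]
Equivalently, $q_i(v)\geq\min(1,\,b/a,\,b)\,q_j(v')$.
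\end{lemma}
\begin{proof}
By concavity and monotonicity, $u_i(\lambda x)\geq\min(1,\lambda)u_i(x)$ for $\lambda,x\geq0$.

Suppose that $i\geq j$. Couple the demands so that $C_i\leq C_j$ and $\E[C_i\mid C_j]=aC_j$. Reading $v'/0$ as $\infty$, we have
\[
u_i(v')=\E\bigl[C_i\min(1,v'/C_i)\bigr]\geq\E\bigl[C_i\min(1,v'/C_j)\bigr]=a\,u_j(v').
\]
Hence $u_i(v)\geq\min(1,b)\,a\,u_j(v')$.

Suppose that $i<j$. Now $\E[C_j\mid C_i]=C_i/a$, and Jensen's inequality gives
\[
u_j(v')\leq\E[\min(C_i/a,v')]=u_i(av')/a.
\]
Hence $u_i(v)\geq\min(1,b/a)\,u_i(av')\geq\min(a,b)\,u_j(v')$.
\end{proof}

\subsection{Fairness}

The worst-case fairness of every weight function has a closed form.

\begin{lemma}
\label{lemma:fairness}
Fix the means and a weight function $w$, and let
\[
\Lambda=\max_{i,j}\ \max\left(\frac{w(\mu_i)}{w(\mu_j)},\ \frac{w(\mu_i)/\mu_i}{w(\mu_j)/\mu_j}\right).
\]
In every nested instance with these means, the $w$-weighted allocation satisfies $q_i(v_i)\geq q_j(v_j)/\Lambda$ for all $i,j$. The maximum of $Q(\vv)$ over these instances is $1-1/\Lambda$.
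\end{lemma}
\begin{proof}
Apply Lemma~\ref{lemma:compare} with $b=w(\mu_i)/w(\mu_j)$. Both $b$ and $b/a$ are at least $1/\Lambda$, which proves the first claim. Since availabilities are at most $1$, it follows that $Q(\vv)\leq1-1/\Lambda$.

Under rare demand, choose $R$ so that $\max_iv_i=d$. The availabilities are then proportional to $w(\mu_i)$, and the largest is $1$. Under constant demand, choose $R$ so that $\max_iv_i/\mu_i=1$. They are then proportional to $w(\mu_i)/\mu_i$, and again the largest is $1$. One of these two instances has $Q(\vv)=1-1/\Lambda$.
\end{proof}

\begin{corollary}
\label{cor:sqrt}
For $\gamma>0$ we have $Q_K(w_\gamma,\rho)=1-\rho^{-\max(\gamma,1-\gamma)}$. Every $w$ has $Q_K(w,\rho)\geq1-\rho^{-1/2}$, and equality holds for all $\rho$ only when $w$ is a multiple of $w_{1/2}$.
\end{corollary}
\begin{proof}
For $w_\gamma$ we have $\Lambda=\rho^{\max(\gamma,1-\gamma)}$. For any $w$, let $W=w(\mu_1)/w(\mu_K)$. Then $\Lambda\geq\max(W,\rho/W)\geq\sqrt\rho$, and equality forces $W=\sqrt{\mu_1/\mu_K}$.
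\end{proof}

\subsection{Utilization}

We now bound the loss of $w_\gamma$. Let $s_i=\mu_i^\gamma/\sum_j\mu_j^\gamma$, so that group $i$ receives $s_iR$. The analysis depends on whether the largest group receives less or more than its per-capita share.

\subsubsection{When $\gamma\leq1$}

Let $\bar v=R\mu_1/Z$ be the per-capita share of the largest group.

\begin{lemma}
\label{lemma:opt}
In a nested instance, $\OPT\leq Z\,q_1(\bar v)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lemma:compare} with $b=a\geq1$ gives $q_j(v)\leq q_1(v\mu_1/\mu_j)$. Since $q_1$ is concave, every allocation satisfies
\[
U(\vv)\leq Z\sum_j\frac{\mu_j}{Z}\,q_1\Bigl(\frac{v_j\mu_1}{\mu_j}\Bigr)\leq Z\,q_1(\bar v).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lemma:small-gamma}
Let $0<\gamma\leq1$. The maximum loss of $w_\gamma$ over nested instances with given means is
\[
\frac{\mu_1\sum_i\mu_i^\gamma}{\sum_i\mu_i^{\gamma+1}}.
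\]
Consequently, $L_K(w_\gamma)\leq1+c_\gamma(K-1)^{1/(\gamma+1)}$ and $L_K(w_1)=(1+\sqrt K)/2$.
\end{lemma}
\begin{proof}
Since $(\mu_i/\mu_1)^\gamma\geq\mu_i/\mu_1$, we have $s_iR\leq s_1R\leq\bar v$. Lemmas~\ref{lemma:compare} and~\ref{lemma:opt} give
\[
u_i(s_iR)\geq\frac{\mu_i}{\mu_1}\cdot\frac{s_iR}{\bar v}\,u_1(\bar v)
=\frac{s_i\mu_i}{\mu_1}\,Zq_1(\bar v)\geq\frac{s_i\mu_i}{\mu_1}\,\OPT.
\]
Summing over $i$ gives the stated bound. Rare demand with $d=R=Z$ attains it, since there $\OPT=\mu_1$ and $U=\sum_is_i\mu_i$.

Let $k=K-1$, and define $r\in(0,1]$ by $kr^\gamma=\sum_{i\geq2}(\mu_i/\mu_1)^\gamma$. By the power mean inequality and~\eqref{eq:amgm}, the loss is at most
\[
\frac{1+kr^\gamma}{1+kr^{\gamma+1}}\leq1+\frac1{r^{-\gamma}/k+r}\leq1+c_\gamma k^{1/(\gamma+1)}.
\]
The first expression is attained when $\mu_2=\dots=\mu_K=r\mu_1$. For $\gamma=1$ its maximum is $(1+\sqrt K)/2$, because
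\[
\frac{1+\sqrt K}{2}(1+kr^2)-(1+kr)=\frac{\sqrt K-1}{2}\bigl(1-(1+\sqrt K)r\bigr)^2.\qedhere
\]
\end{proof}

\subsubsection{When $\gamma>1$}

Here it is not enough to compare with the largest group. We compare each group that receives too little with all the others.

Fix a nested instance with $K\geq3$, and let $V$ be the utilization of the $w_\gamma$-weighted allocation. Let an optimal allocation give $t_jR$ to group $j$, and put
\[
z_i=\frac{u_i(s_iR)}{V},\qquad y_j=\frac{u_j(t_jR)}{V},\qquad\eta=\frac1{\ln K}.
\]
Each of the vectors $s$, $t$ and $z$ sums to $1$, and the loss is $Y=\sum_jy_j$.

Let $J=\{j:t_j>s_j\}$. For $j\in J$, we apply Lemma~\ref{lemma:compare} to each group $i$, with $a=(s_i/s_j)^{1/\gamma}$ and $b=s_i/t_j$. If $i>j$, then $a\leq1$ and $b<1$. If $i\leq j$, then $a\geq1$. So the groups fall into three classes:
\begin{align}
z_i&\geq y_j\,(s_i/s_j)^{1/\gamma}\,s_i/t_j &&\text{for } i\in I_j^-=\{i:i>j\},\label{eq:minus}\\
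z_i&\geq y_j\,s_i/t_j &&\text{for } i\in I_j^0=\{i\leq j:b\leq a\},\label{eq:zero}\\
z_i&\geq y_j\,(s_i/s_j)^{1/\gamma} &&\text{for } i\in I_j^+=\{i\leq j:b>a\}.\label{eq:plus}
\end{align}
Group $j$ itself belongs to $I_j^0$, so
\begin{equation}
\label{eq:self}
s_jy_j\leq t_jz_j.
\end{equation}
Let $\sigma_j$, $\beta_j$ and $\tau_j$ be the sums of $s_i$ over $I_j^-$, $I_j^0$ and $I_j^+$, respectively. They add up to $1$. Summing~\eqref{eq:zero} gives $\beta_jy_j\leq t_j$. For $j\notin J$ we have $y_j\leq z_j$. Therefore
\begin{equation}
\label{eq:split}
Y\leq2+Y^-+Y^+,\qquad\text{where}\quad Y^-=\sum_{j\in J}\sigma_jy_j,\quad Y^+=\sum_{j\in J}\tau_jy_j.
\end{equation}
The term $Y^-$ is the kind of loss seen under rare demand, and $Y^+$ is the kind seen under constant demand.

\begin{lemma}
\label{lemma:minus}
$Y^-\leq c_\gamma K^{1/(\gamma+1)}$.
\end{lemma}
\begin{proof}
Let $j\in J$. By~\eqref{eq:self}, \eqref{eq:minus} and the power mean inequality,
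\begin{equation}
\label{eq:below}
1\geq z_j+\sum_{i>j}z_i
\geq\frac{y_j}{t_j}\Bigl(s_j+s_j^{-1/\gamma}\sum_{i>j}s_i^{1+1/\gamma}\Bigr)
\geq\frac{y_j}{t_j}\Bigl(s_j+\frac{\sigma_j^{1+1/\gamma}}{(Ks_j)^{1/\gamma}}\Bigr).
\end{equation}
By~\eqref{eq:amgm} with $t=s_j^{1/\gamma}$, the last bracket is at least $\sigma_jK^{-1/(\gamma+1)}/c_\gamma$. Thus $\sigma_jy_j\leq c_\gamma K^{1/(\gamma+1)}t_j$, and we sum over $j$.
\end{proof}

\begin{lemma}
\label{lemma:plus}
$Y^+\leq(c_\gamma+o(1))K^{(\gamma-1)/(\gamma+1)}$.
\end{lemma}
\begin{proof}
Let $P=\sum_iz_i^\gamma$ and $j\in J$. Raising~\eqref{eq:plus} to the power $\gamma$ and summing over $I_j^+$ gives $\tau_jy_j^\gamma\leq s_jP$. With~\eqref{eq:self} and $\tau_j\leq1$, we get
\begin{equation}
\label{eq:above}
(\tau_jy_j)^{\gamma+1}\leq\tau_jy_j^{\gamma+1}\leq P\,t_jz_j.
\end{equation}
In particular, $\tau_jy_j\leq1$.

Let $G=\{i:z_i>\eta\}$ and $\zeta=\sum_{i\in G}z_i$. Then $|G|\leq1/\eta$ and $P\leq\zeta^\gamma+\eta^{\gamma-1}$. The groups in $G$ contribute at most $1/\eta$ to $Y^+$. For the others we use~\eqref{eq:above} and H\"older's inequality with exponents $\gamma+1$, $\gamma+1$ and $(\gamma+1)/(\gamma-1)$:
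\[
\sum_{j\in J\setminus G}\tau_jy_j
\leq P^{1/(\gamma+1)}\sum_{j\notin G}(t_jz_j)^{1/(\gamma+1)}
\leq\bigl(P(1-\zeta)\bigr)^{1/(\gamma+1)}K^{(\gamma-1)/(\gamma+1)}.
\]
By~\eqref{eq:amgm}, $P(1-\zeta)\leq c_\gamma^{\gamma+1}+\eta^{\gamma-1}$. The claim follows since $\eta=1/\ln K$.
\end{proof}

If $\gamma\neq2$, one of these two bounds is negligible next to the other. At $\gamma=2$ they agree, and adding them would double the constant. The next lemma shows that an instance cannot suffer both kinds of loss.

\begin{lemma}
\label{lemma:two}
If $\gamma=2$, then $\min(Y^-,Y^+)=o(K^{1/3})$.
\end{lemma}
\begin{proof}
Suppose first that $s_1\leq\eta$. Then $\sqrt{s_i}\geq s_i/\sqrt\eta$ for all $i$, so summing~\eqref{eq:plus} gives $\tau_jy_j\leq\sqrt{\eta s_j}$. With~\eqref{eq:self},
\[
(\tau_jy_j)^3\leq\eta s_jy_j\leq\eta\,t_jz_j.
\]
H\"older's inequality now gives $Y^+\leq(\eta K)^{1/3}$.

Suppose next that $s_1>\eta$. We split the sum $Y^-$ into three parts.
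\begin{enumerate}
\item The groups with $\sigma_j\leq\eta$ contribute at most $\eta Y$.
\item If $s_j\geq K^{-1/2}$, we use~\eqref{eq:zero} or~\eqref{eq:plus} with $i=1$. Since $z_1\leq1$,
\[
y_j\leq\sqrt{s_j/s_1}+t_j/s_1\leq(K^{1/4}s_j+t_j)/\eta.
\]
These groups contribute at most $(K^{1/4}+1)/\eta$.
\item If $\sigma_j>\eta$ and $s_j<K^{-1/2}$, then~\eqref{eq:below} gives $\sigma_jy_j\leq t_j\sqrt{Ks_j/\sigma_j}\leq t_jK^{1/4}/\eta$. These groups contribute at most $K^{1/4}/\eta$.
\end{enumerate}
So $Y^-\leq\eta Y+3K^{1/4}/\eta$. This is $o(K^{1/3})$, because $Y=O(K^{1/3})$ by~\eqref{eq:split} and Lemmas~\ref{lemma:minus} and~\ref{lemma:plus}.
\end{proof}

Combining~\eqref{eq:split} with the last three lemmas, and using Lemma~\ref{lemma:small-gamma} for $\gamma\leq1$, we obtain a bound for every power.

\begin{corollary}
\label{cor:upper}
For every $\gamma>0$, $L_K(w_\gamma)\leq(c_\gamma+o(1))K^{\max(1,\gamma-1)/(\gamma+1)}$.
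\end{corollary}

\subsection{The optimal weights}

We turn to lower bounds for arbitrary weight functions. Throughout this subsection, $k=K-1$.

\begin{lemma}
\label{lemma:test}
Let $w$ be a weight function, $x>0$, $A\geq1$ and $W=w(Ax)/w(x)$. Then
\[
\frac1{L_K(w)}\leq\frac Wk+\frac1A
\qquad\text{and}\qquad
\frac1{L_K(w)}\leq\frac Ak+\frac kW.
\]
\end{lemma}
\begin{proof}
Take one group of mean $Ax$ and $k$ groups of mean $x$, and let $R=Z$. The large group gets the share $s=W/(W+k)$. Under rare demand with $d=R$,
\[
\frac U{\OPT}=s+\frac{1-s}{A}\leq\frac Wk+\frac1A.
\]
Under constant demand, $\OPT=Z=(A+k)x$ and $U\leq Ax+(1-s)Z$, so $U/\OPT\leq A/k+k/W$.
\end{proof}

\begin{lemma}
\label{lemma:lower}
Let $w$ be a weight function and $\gamma>0$.
\begin{enumerate}
\item If $k\geq\gamma$ and $w(A)\leq A^\gamma w(1)$ for all $A\geq1$, then $L_K(w)\geq c_\gamma k^{1/(\gamma+1)}$.
\item If $\gamma\geq1$, then $L_K(w_\gamma)\geq c_\gamma k^{(\gamma-1)/(\gamma+1)}$.
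\item With no condition on $w$, we have $L_K(w)\geq c_2k^{1/3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, use the first bound of Lemma~\ref{lemma:test} with $x=1$ and $A=(k/\gamma)^{1/(\gamma+1)}$. For the second, use the second bound with $A=(\gamma k^2)^{1/(\gamma+1)}$. In both cases~\eqref{eq:amgm} gives the value.

For the third claim, suppose that $L=L_K(w)<c_2k^{1/3}$. Since $L\geq1$, we have $k\geq7$. The numbers $A=(k/2)^{1/3}$ and $B_0=(2k^2)^{1/3}$ exceed $1$ and satisfy
\[
\frac{A^2}{k}+\frac1A=\frac{B_0}{k}+\frac{k}{B_0^2}=\frac1{c_2k^{1/3}}<\frac1L.
\]
Choose positive integers $m,n$ such that $B=A^{m/n}$ is close enough to $B_0$ that $B/k+k/B^2<1/L$. By Lemma~\ref{lemma:test}, for every $x>0$,
\[
w(Ax)>A^2w(x)\qquad\text{and}\qquad w(Bx)<B^2w(x).
\]
Iterating from $x=1$ gives
\[
A^{2m}w(1)<w(A^m)=w(B^n)<B^{2n}w(1),
\]
which contradicts $A^m=B^n$.
\end{proof}

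If $Q_K(w,\rho)\leq1-\rho^{-\gamma}$ for all $\rho$, then Lemma~\ref{lemma:fairness}, applied to the means $A,1,\dots,1$, shows that $w(A)\leq A^\gamma w(1)$. So the first part of Lemma~\ref{lemma:lower} applies to every such $w$. Together with Corollaries~\ref{cor:sqrt} and~\ref{cor:upper}, the lemma proves our main theorem.

\begin{theorem}
\label{thm:main}
For nested instances, the following hold.
\begin{enumerate}
\item For every $\gamma>0$,
\[
Q_K(w_\gamma,\rho)=1-\rho^{-\max(\gamma,1-\gamma)}
\qquad\text{and}\qquad
L_K(w_\gamma)=(c_\gamma+o(1))\,K^{\max(1,\gamma-1)/(\gamma+1)}.
\]
\item Every weight function $w$ has
\[
Q_K(w,\rho)\geq1-\rho^{-1/2}\qquad\text{and}\qquad L_K(w)\geq\bigl(4(K-1)/27\bigr)^{1/3}.
\]
The square root attains the first bound, and the square attains the second up to a factor $1+o(1)$.
\item Let $1/2\leq\gamma\leq2$ and $K\geq3$. If $Q_K(w,\rho)\leq Q_K(w_\gamma,\rho)$ for all $\rho\geq1$, then
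\[
L_K(w)\geq c_\gamma(K-1)^{1/(\gamma+1)}=(1-o(1))\,L_K(w_\gamma).
\]
\end{enumerate}
\end{theorem}

\subsection{The bound on PoF}
\label{sect:pof}

The same comparison bounds the cost of fairness for a planner who knows the distributions. Let $\kappa=Z/(K\mu_1)$ be the ratio of the average mean to the largest, so that $1/K<\kappa\leq1$.

\begin{theorem}
\label{thm:pof}
For every nested instance and $0\leq\alpha\leq1$,
\[
\PoF(\alpha)\leq\frac1{\alpha+(1-\alpha)\kappa}.
\]
For given means, some nested instance attains this bound if $\alpha=0$ or $\mu_2\leq Z/K$. The supremum of $\PoF(\alpha)$ over nested instances with $K$ groups is $K/(1+(K-1)\alpha)$.
\end{theorem}
\begin{proof}
Since $R/K=\kappa\bar v$, Lemmas~\ref{lemma:compare} and~\ref{lemma:opt} give $q_i(R/K)\geq\kappa q_1(\bar v)\geq\kappa\,\OPT/Z$. Let $\vv^*$ be optimal. By concavity, the amount $\alpha v_i^*+(1-\alpha)R/K$ gives group $i$ an availability of at least
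\[
\ell_i=\alpha q_i(v_i^*)+(1-\alpha)\kappa\,\OPT/Z.
\]
Reduce each amount until the availability equals $\ell_i$. The result is $\alpha$-fair and has utilization $\sum_i\mu_i\ell_i=(\alpha+(1-\alpha)\kappa)\OPT$. Lemma~\ref{lemma:leftover} distributes what is left.

Under rare demand with $d=R=Z$, we have $\OPT=\mu_1$, and the availabilities $q_i=v_i/R$ sum to $1$. So every $\alpha$-fair allocation has
\[
U=\frac ZK+\sum_i\Bigl(\mu_i-\frac ZK\Bigr)\bigl(q_i-\min_jq_j\bigr)
\leq\frac ZK+\alpha\sum_i\max\Bigl(0,\mu_i-\frac ZK\Bigr).
\]
If $\alpha=0$ or $\mu_2\leq Z/K$, the right side equals $(\alpha+(1-\alpha)\kappa)\mu_1$. Finally, $\kappa\to1/K$ when $\mu_1=1$ and $\mu_2=\dots=\mu_K\to0$.
\end{proof}

\section{Beyond weighted allocations}
\label{sect:rank}

A \emph{mean-based rule} chooses the allocation as an arbitrary function of $R$ and $(\mu_1,\dots,\mu_K)$. In this section we find the best utilization that such a rule can guarantee.

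Harmonic weights are a standard tool when only a ranking is known; see, e.g.,~\cite{Boutilier}. We use them with a bonus for the largest group. Let $H=\sum_{i=1}^K1/i$ and $\xi=(\ln H)/H$. The \emph{rank allocation} gives $s_iR$ to group $i$, where
\[
s_1=\frac{1-\xi}{H}+\xi,\qquad s_i=\frac{1-\xi}{iH}\quad(i\geq2).
\]

\begin{lemma}
\label{lemma:rank-upper}
On nested instances, the rank allocation has loss at most $(1+o(1))\ln K/\ln\ln K$.
\end{lemma}
\begin{proof}
For a nonnegative vector $x$, let $f(x)=\sum_i\min(s_i,x_i)$. Let $e^{(j)}$ have its first $j$ entries equal to $1/j$ and the rest equal to $0$, and let $\theta=\min_jf(e^{(j)})$. A nonincreasing $x\geq0$ with $\sum_ix_i\leq1$ is a convex combination of $0$ and the $e^{(j)}$, in which the latter have total coefficient $\sum_ix_i$. Since $f$ is concave and monotone, every nonincreasing $x\geq0$ satisfies
\[
f(x)\geq\theta\min\Bigl(1,\sum_ix_i\Bigr).
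\]
By~\eqref{eq:nested} the demands are stochastically ordered, so the quantile coupling has $C_1\geq\dots\geq C_K$. Taking $x_i=C_i/R$ gives
\[
U\geq\theta\,\E\Bigl[\min\Bigl(R,\sum_iC_i\Bigr)\Bigr]\geq\theta\,\OPT.
\]

It remains to bound $\theta$. If $j\leq1/\xi$, the first group alone gives $f(e^{(j)})\geq\xi$. If $j>1/\xi$, then
\[
f(e^{(j)})\geq\sum_{i=\lceil j/H\rceil}^{j}\frac{1-\xi}{iH}
\geq\frac{1-\xi}{H}\ln\frac{j}{j/H+1}
\geq\frac{1-\xi}{H}\ln\frac{H}{1+\ln H}.
\]
Thus $\theta\geq(1-o(1))(\ln H)/H$, and $H=\ln K+O(1)$.
\end{proof}

\begin{lemma}
\label{lemma:rank-lower}
For every large $K$ there are means such that, with $R=Z$, every allocation has loss at least $(1-o(1))\ln K/\ln\ln K$ on some nested instance with these means.
\end{lemma}
\begin{proof}
Let
\[
D=\lceil\ln\ln K\rceil\geq2,\qquad M=\Bigl\lfloor\frac{\ln K}{\ln(2D)}\Bigr\rfloor,\qquad h=\lceil\log_DM\rceil.
\]
For $0\leq l<M$, class $l$ consists of $(2D)^l$ groups of mean $2^{-l}$, so its total mean is $D^l$. This uses fewer than $K$ groups. The rest form class $M$ and have mean $2^{-M}$.

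For each $0\leq m<M$ we define a two-point instance with these means. Put $\pi=D^m/Z\leq1$, and give a group in class $l$ the parameters
\[
(d,p)=\begin{cases}(2^{-l}/\pi,\ \pi)&\text{if } l\leq m,\\ (2^{-m}/\pi,\ 2^{m-l}\pi)&\text{if } l>m.\end{cases}
\]
Both parameters are nonincreasing in $l$, so the instance is nested. The values of $d$ in class $m$ sum to $R$. Giving everything to that class shows that the optimum $\OPT_m$ is at least $\pi R=D^m$.

Now fix an allocation, and let $x_l$ be the fraction of $R$ that it gives to class $l$. Its utilization $U_m$ in instance $m$ satisfies
\[
\frac{U_m}{\OPT_m}\leq\sum_{l\leq m}\min(x_l,D^{l-m})+\sum_{l>m}2^{m-l}x_l.
\]
We add these inequalities over $m$. For each $l<M$, the first sum contributes at most $hx_l$ from the terms with $m-l<h$, and at most $2D^{-h}\leq2/M$ from the others. For each $l\leq M$, the second sum contributes at most $x_l$. The total is at most $h+3$, so in some instance the loss is at least $M/(h+3)$. Finally,
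\[
M=(1+o(1))\frac{\ln K}{\ln D}\qquad\text{and}\qquad h+3=(1+o(1))\frac{\ln\ln K}{\ln D}.\qedhere
\]
\end{proof}

The two bounds match, which gives the following theorem.

\begin{theorem}
\label{thm:rank}
The optimal worst-case loss of a mean-based rule on nested instances with $K$ groups is $(1+o(1))\ln K/\ln\ln K$. The rank allocation achieves this using only the order of the means.
\end{theorem}

This theorem concerns utilization alone. We have not determined the trade-off with fairness for general mean-based rules.

\section{Results for specific distributions}
\label{sect:specific}

We close with the standard demand models. None of the statements below requires the means to be large.

\subsection{Poisson distribution}

Poisson demands with arbitrary means are nested. Keeping each candidate of group $i$ independently with probability $\mu_j/\mu_i$ produces a Poisson variable of mean $\mu_j$ that satisfies~\eqref{eq:nested}. So all of our upper bounds apply. For power weights, this family is already the worst case.

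\begin{lemma}
The values $L_K(w_\gamma)$ and $Q_K(w_\gamma,\rho)$ do not change if the suprema are restricted to Poisson demands.
\end{lemma}
\noindent
Here the statement about $L_K(w_\gamma)$ is exact for $\gamma\leq1$, and is meant up to a factor $1+o(1)$ for $\gamma>1$.
\begin{proof}
The matching lower bounds used only constant demand, and rare demand with all $v_i\leq d$. Multiplying all means by a constant does not change the shares under $w_\gamma$. With Poisson means $\mu_i/\epsilon$ and resource $R/\epsilon$, the loss and the availabilities converge to those of constant demand as $\epsilon\to0$, by the law of large numbers. With Poisson means $\epsilon\mu_i$, we have $u_i(v)=(1-e^{-\epsilon\mu_i})v$ for $v\leq1$. So with resource $R/d$ the availabilities converge to those of rare demand, and so does the loss in the case $R=d$ that we used.
\end{proof}

\subsection{Binomial distribution}

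Binomial demands with a common success probability are sums of i.i.d.\ variables, so they are nested. If the probabilities differ, the instance need not be nested, but the guarantees survive up to a constant.

\begin{lemma}
\label{lemma:binom}
Let $C$ be a finite sum of independent Bernoulli variables, and let $N$ be a Poisson variable with the same mean $\mu$. For all $v\geq0$,
\[
(1-1/e)\,\E[\min(C,v)]\leq\E[\min(N,v)]\leq\E[\min(C,v)].
\]
\end{lemma}
\begin{proof}
Both inequalities are standard. A concave $\phi$ satisfies $\phi(n)\leq\phi(0)+n(\phi(1)-\phi(0))$ for integers $n\geq0$. So replacing a Bernoulli summand by an independent Poisson variable with the same mean cannot increase the expectation of a concave function of the sum. This gives the second inequality.

Both expectations are linear in $v$ between consecutive integers, so for the first inequality we may take $v$ to be a positive integer. Write $N$ as a sum of $v$ independent Poisson variables of mean $\mu/v$. At most $\min(N,v)$ of them are nonzero. Hence
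\[
\E[\min(N,v)]\geq v(1-e^{-\mu/v})\geq(1-1/e)\min(\mu,v)\geq(1-1/e)\,\E[\min(C,v)].\qedhere
\]
\end{proof}

By this lemma, passing from Poisson demands to such sums multiplies each $u_i$ by a factor between $1$ and $e/(e-1)$. Lemma~\ref{lemma:fairness}, Lemma~\ref{lemma:small-gamma} and Theorems~\ref{thm:main} and~\ref{thm:rank} then give the following.

\begin{theorem}
Suppose that each $C_i$ is binomial with arbitrary parameters, or any finite sum of independent Bernoulli variables. Then the square-root weights are $\bigl(1-(1-1/e)\rho^{-1/2}\bigr)$-fair. The mean weights, the square weights and the rank allocation have loss at most $e/(e-1)$ times
\[
\frac{1+\sqrt K}{2},\qquad(1+o(1))\Bigl(\frac{4K}{27}\Bigr)^{1/3}\qquad\text{and}\qquad(1+o(1))\frac{\ln K}{\ln\ln K},
\]
respectively.
\end{theorem}

\subsection{Other examples}

If $C_i$ is distributed as $\mu_iX$ for a single nonnegative $X$ of mean $1$, then~\eqref{eq:nested} holds with $C_j=(\mu_j/\mu_i)C_i$. This includes the exponential distribution, which the lower tail analysis of~\cite{MF} leaves out. Condition~\eqref{eq:nested} also holds for the values, at different times, of a nondecreasing L\'evy process with finite mean. This covers gamma demands with a common scale, negative binomial demands with a common success probability, and compound Poisson demands with a common jump distribution. Finally, exchangeable individual needs allow a common shock, such as an epidemic of random severity, to affect all groups at once.

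\end{document}
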